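# Stationarity Saves Exactly a Logarithm in One-Step Multi-Task Forecasting from Independent Gaussian Windows at Bounded Signal-to-Noise Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Random matrix theory describes the risk of multi-task ridge forecasting when the number of independent training windows is proportional to the look-back length $d$. We determine how far this risk can be lowered by using stationarity. We consider one-step linear forecasts for a fixed number of independent stationary Gaussian channels. Each channel supplies $m\sim cd$ independent windows, and its variance is at most a fixed multiple $S>1$ of its optimal forecast error. On this class, the worst-case relative excess risk of ridge regression stays bounded away from zero for all deterministic penalties. We prove that the minimax value over all learning rules is

$$
(1+o(1))\frac{\Psi(S)}{2c\log d},\qquad \Psi(S)=\max_{\beta\ge0}\beta\Big(1-\frac{e^\beta}{S}\Big).
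$$

No smoothness, sparsity or condition number bound is assumed. For channels with asymptotically aligned covariances, we also obtain the exact first-order gain from multi-task learning.

## 1 Introduction

Multivariate forecasting can be treated as a family of related regressions, one for each channel. Ilbert et al. [1] analyze a ridge estimator with shared and channel-specific weights in this way. Their theory assumes independent samples whose number is proportional to the dimension, and it gives an excess risk of constant order.

For a stationary channel, the features and the response are consecutive values of one process. The features therefore carry information about the regression coefficients. Ridge regression ignores this information, and we ask how much it is worth.

**Our Approach.** We keep the independent samples and the proportional regime of [1], and require the joint covariance of a window to be Toeplitz. The only quantitative restriction on an individual channel is a bound on its signal-to-noise ratio. The predictor still has $d$ free parameters, so a parameter count suggests no improvement.

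**Theoretical Analysis.** We compute the largest Cramér–Rao bound that this restriction allows. In the worst case, the problem behaves like a regression with $\Psi(S)d/(2\log d)$ parameters. We then show that the bound can be reached with $cd$ windows for every $c>0$, even though the covariance may be very ill-conditioned.

**Contributions.** All results concern one-step linear forecasts under the Gaussian model and assumptions of Section 3.

1. We determine the minimax excess risk, including its leading constant.
2. We construct least favorable channels with bounded covariance norm. Their features thus satisfy the concentration assumption of [1].
3. For aligned channels, we find the exact trade-off between shared and specific learning. It takes place when the squared distance between predictors is of order $1/\log d$.

**Applications and Results.** Section 5 describes a forecaster that attains these limits and compares it with the estimator of [1]. On our class, the worst-case excess risk of that estimator can be improved by a factor of order $\log d$, and by no more.

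## 2 Related Work

**Multi-Task Learning and Ridge Regression.** The penalty with shared and specific components goes back to Evgeniou and Pontil [3]. Its high-dimensional risk is studied in [1, 2]. For a single task with isotropic Gaussian features, Dicker [4] shows that tuned ridge regression is asymptotically minimax over spheres. In these models the feature distribution does not constrain the predictor.

**Toeplitz Covariance Estimation.** Cai, Ren and Zhou [5] and Klockmann and Krivobokova [6] obtain optimal rates for smooth spectral densities, which are assumed bounded below when the inverse is estimated. The closest work is that of Eldar, Li, Musco and Musco [7]. They estimate any Toeplitz covariance $\Sigma$ to error $\epsilon\|\Sigma\|$ from polylogarithmically many samples, and ask about relative error measures beyond the well-conditioned case. Excess forecasting risk is such a measure. Our lower bound shows that it can decay far more slowly than the error in [7].

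**Time Series Forecasting.** Classical results on long autoregressions restrict the growth of the order [8] or assume decaying coefficients [9]. Zhang, Wang and Tang [10] use stationarity to reduce the parameter count of a multi-step linear forecaster. We know of no earlier determination of the minimax rate from independent windows under a signal-to-noise bound alone.

**Tools.** Weighted least squares for linear covariance models is due to Anderson [11]; see [12] for the Toeplitz case. Lemma 3 is the Clark-basis form of a truncated Toeplitz operator [13], of which we include a proof. Our preliminary estimator combines Le Cam's local entropy method [14] with the derivative formula for the volumetric barrier [15]. The lower bound uses the van Trees inequality [16].

## 3 Framework

**Notation.** Let $N=d+1$. Vectors in $\mathbb C^N$ are indexed by $0,\dots,d$ and identified with polynomials of degree at most $d$. The Euclidean and operator norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. Integrals over the unit circle use normalized Lebesgue measure. Positive constants $C,c'$ may depend on fixed parameters, but not on $d$ or on the covariance.

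### 3.1 Multi-Task Model

There are $T$ channels. For channel $t$ we observe $m$ windows

$$
(x_0,\dots,x_{d-1},y)\sim\mathcal N(0,\Sigma_t),
$$

where $\Sigma_t$ is an unknown positive definite real Toeplitz matrix. All $Tm$ windows are independent.

For one such matrix $\Sigma=(r_{|j-k|})$, write $y=w^\top x+\varepsilon$, where $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $x$. This is the linear model of [1] with one output, except that noise levels may differ between channels. The error filter $a=(-w,1)$ satisfies $\Sigma a=(0,\dots,0,\sigma^2)^\top$.

For a forecast $\hat w^\top x$, put $\hat a=(-\hat w,1)$ and $\delta_\Sigma(\hat w)=\Sigma^{1/2}(\hat a-a)/\sigma$. Its relative excess risk on a fresh window is

$$
\mathcal E_\Sigma(\hat w)=\frac{\hat a^\top\Sigma\hat a}{\sigma^2}-1=\|\delta_\Sigma(\hat w)\|^2 .
$$

### 3.2 Assumptions

**Bounded Signal-to-Noise Ratio.** Fix $S>1$. Every $\Sigma_t$ belongs to

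$$
\mathcal C_S=\{\Sigma\succ0\text{ real Toeplitz}:\ r_0\le S\sigma^2\}.
$$

Equivalently, $\operatorname{Var}(w^\top x)/\sigma^2\le S-1$.

**Task Relatedness.** Let $\bar w=T^{-1}\sum_tw_t$ be the shared component. For $0\le\tau<\infty$, the class $\mathcal P_d(S,\tau)$ consists of the tuples in $\mathcal C_S^T$ such that

$$
\Sigma_t\preceq\big(1+(\log d)^{-1/4}\big)\Sigma_{t'}\quad\text{for all }t,t',
\qquad
\frac1T\sum_t\mathcal E_{\Sigma_t}(\bar w)\le\frac{\tau}{\log d}. \tag{1}
$$

We set $\mathcal P_d(S,\infty)=\mathcal C_S^T$, with no relation between channels.

**High-Dimensional Asymptotics.** The parameters $T,S,\tau$ are fixed, $d\to\infty$, and $m/d\to c\in(0,\infty)$.

## 4 Main Theoretical Results

### 4.1 Minimax Performance

Define

$$
\mathcal M_d(S,\tau)=\inf_{\hat w_1,\dots,\hat w_T}\ \sup_{\mathcal P_d(S,\tau)}\ \frac1T\sum_t\mathbb E\,\mathcal E_{\Sigma_t}(\hat w_t),
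$$

where each $\hat w_t$ is an arbitrary measurable function of all the data.

The analysis uses the $N$-dimensional space

$$
\mathcal V_\Sigma=\{\Sigma^{-1/2}\Delta\Sigma^{-1/2}:\Delta\text{ real symmetric Toeplitz}\}.
$$

For a Frobenius-orthonormal basis $B_1,\dots,B_N$ of this space, set

$$
\Gamma_\Sigma=\sum_kB_k^2,\qquad v=\Sigma^{1/2}a/\sigma,\qquad \Pi=I-vv^\top .
$$

The vector $v$ has norm one. The matrix $\Gamma_\Sigma$ does not depend on the basis and has trace $N$.

**Lemma 1 (Leverage bounds).** *For fixed $S>1$, uniformly over $\Sigma\in\mathcal C_S$,*

$$
\|\Gamma_\Sigma\|\le\frac{CN}{\log N},\qquad
v^\top\Gamma_\Sigma v\le\Big(\frac{\Psi(S)}4+o(1)\Big)\frac N{\log N}.
$$

The first bound allows us to estimate $\Sigma$ in relative error. The second controls the resulting forecast, and leads to our main result.

**Theorem 1 (Asymptotic Minimax Risk).** *Under the model and assumptions of Section 3, let $R=\Psi(S)/(2c)$ and $R'=(1-1/T)R$. Then*

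$$
\lim_{d\to\infty}(\log d)\,\mathcal M_d(S,\tau)
=\underbrace{\frac RT}_{\text{shared term}}
+\underbrace{\frac{R'\tau}{R'+\tau}}_{\text{specific term}} .
$$

*The specific term is $0$ when $T=1$ and is $R'$ when $\tau=\infty$. The limit is unchanged if we also require $\|\Sigma_t\|\le3$ for every $t$.*

Lemma 1 is proved in Appendix B and Theorem 1 in Appendix E.

### 4.2 Error Contribution Analysis

**Origin of the Constant.** In the least favorable channel, a band of frequencies is hard to learn because certain spectral weights are depressed by a factor of about $d$. A band occupying a fraction $\beta/\log d$ of the spectrum multiplies $r_0/\sigma^2$ by $e^\beta$. It contains about $\beta d/(2\log d)$ real parameters. Making each of them contribute $\ell/m$ to the risk costs a further factor $1/(1-\ell)$. Maximizing $\beta\ell$ subject to $e^\beta/(1-\ell)\le S$ gives $\Psi(S)$.

The maximizer solves $(1+\beta)e^\beta=S$, and $\Psi(S)=\beta^2/(1+\beta)$. Hence $\Psi(S)\sim(S-1)^2/4$ as $S\downarrow1$, and $\Psi(S)\sim\log S$ as $S\to\infty$.

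**Shared and Specific Terms.** The shared term is the risk of pooling all windows from identical channels. The specific term is the price of heterogeneity.

Suppose $\tau/\log d$ in (1) is replaced by any fixed positive number. The resulting class eventually contains $\mathcal P_d(S,\tau)$ for each finite $\tau$, so the limit is $R$. At that level of heterogeneity, sharing gives no first-order minimax gain.

## 5 Application to Multivariate Time Series Forecasting

**Motivation.** The estimator of [1] commutes with rotations of the feature space. It therefore cannot use the order of the lags.

**Proposition 1.** *In the setting of Theorem 1, for every deterministic sequence of penalties, the multi-task ridge estimator of [1] has worst-case average relative excess risk at least $\frac12(S-1)S^{-2Tc}-o(1)$.*

This standard consequence of equivariance (compare [4]) is proved in Appendix F.

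**Our approach.** Fix $\epsilon\in(0,1/4)$. Split each channel's windows into two blocks of size $\lceil\epsilon m\rceil$ and a third block containing the rest. For a positive definite weight $W$ and a sample covariance $\hat C$, define

$$
\operatorname{Fit}(W,\hat C)=\operatorname*{argmin}_{\Delta\text{ symmetric Toeplitz}}\|W^{-1/2}(\Delta-\hat C)W^{-1/2}\|_F .
$$

1. On the first block, maximize the likelihood over the fixed net of $\mathcal C_S$ defined in Appendix C.1. Call the result $\hat\Sigma^{(1)}$.
2. On blocks $j=2,3$, compute $\hat\Sigma^{(j)}=\operatorname{Fit}(\hat\Sigma^{(j-1)},\hat C^{(j)})$.
3. Let $\hat w_t$ be the optimal predictor for $\hat\Sigma^{(3)}$. If a step is undefined or $\hat\Sigma^{(3)}\notin\mathcal C_{3S}$, set $\hat w_t=0$.
4. Output $\tilde w_t=(1-s)\hat w_t+\frac sT\sum_{t'}\hat w_{t'}$, where $s=R'/(R'+\tau)$. Take $s=0$ if $T=1$ or $\tau=\infty$.

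**Results.** This procedure attains the constant of Theorem 1 up to a factor $1+O(\epsilon)$. Letting $\epsilon$ tend to zero sufficiently slowly gives an asymptotically minimax forecaster.

## 6 Conclusions and Future Works

For independent Gaussian windows at bounded signal-to-noise ratio, stationarity lowers the worst-case one-step excess risk from constant order to order $1/\log d$. We obtained the leading constant, and the optimal amount of sharing between aligned channels. It remains to treat longer horizons and to reach the same constant in polynomial time.

# Appendix

**Table of Contents**

- A. Toeplitz Preliminaries
- B. Leverage Bounds (Proof of Lemma 1)
- C. Covariance Estimation
- D. A Least Favorable Channel
- E. Minimax Risk (Proof of Theorem 1)
- F. Comparison with Ridge Regression
- G. Limitations

## A Toeplitz Preliminaries

### A.1 The predictor

**Lemma 2.** *The set $\mathcal C_S$ is convex. For $\Sigma\in\mathcal C_S$:*

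1. *$\|a\|_1\le e^{\sqrt{d\log S}}$.*
2. *Let $M\in\mathcal V_\Sigma$ with $\|M\|\le\epsilon\le1/2$. Then $\Sigma^{1/2}(I+M)\Sigma^{1/2}$ belongs to $\mathcal C_{S(1+\epsilon)/(1-\epsilon)}$, and its optimal predictor $w'$ satisfies*
$$
\|\delta_\Sigma(w')+\Pi Mv\|\le2\epsilon\|\Pi Mv\|.
$$

*Proof.* The function $\sigma^2=\min_{b_d=1}b^\top\Sigma b$ is concave and monotone in $\Sigma$. This gives convexity and the membership in (2).

The Levinson recursion builds $a$ from $A_0=1$ through $A_{k+1}(z)=zA_k(z)-\alpha_kz^kA_k(1/z)$, and gives $\sigma^2=r_0\prod_{k<d}(1-\alpha_k^2)$. Hence $\sum\alpha_k^2\le\log S$, and $\|a\|_1\le\prod(1+|\alpha_k|)\le e^{\sqrt{d\log S}}$.

Finally, $\delta_\Sigma(w')$ minimizes $(v+\delta)^\top(I+M)(v+\delta)$ over $\delta\perp v$. It therefore equals $-(I+\Pi M\Pi)^{-1}\Pi Mv$. ∎

### A.2 A basis indexed by frequencies

Suppose that

$$
r_{|k|}=\sum_{j=1}^N\mu_jz_j^k\quad(|k|\le d),\qquad\mu_j>0, \tag{2}
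$$

where the *nodes* $z_j$ are distinct points of the unit circle and $P(z)=\prod_j(z-z_j)$ has real coefficients. Define $\bar j$ by $z_{\bar j}=\bar z_j$. The Vandermonde system (2) determines the masses, so $\mu_{\bar j}=\mu_j$. Put

$$
\omega_j=\frac{\sigma^2}{\mu_j|P'(z_j)|^2}. \tag{3}
$$

**Lemma 3.** *There is an orthonormal basis $(e_j)$ of $\mathbb C^N$ in which $v=\sum_j\sqrt{\omega_j}\,e_j$. In particular, $\sum_j\omega_j=1$. For every $M\in\mathcal V_\Sigma$, the entries $M_{ij}=e_i^*Me_j$ satisfy $M_{\bar i\bar j}=\overline{M_{ij}}$ and*

$$
(1-\bar z_iz_j)M_{ij}=\mathrm i\sqrt{\omega_i\omega_j}\,(u_i-u_j) \tag{4}
$$

*for a real vector $u$, unique up to adding a constant. Conversely, if $u$ is real and $u_{\bar j}=-u_j$, then the matrix defined by (4) and $M_{jj}=0$ belongs to $\mathcal V_\Sigma$.*

*Proof.* Let $Q_j=P/(z-z_j)$ and $e_j=\sqrt{\omega_j}\,\Sigma^{1/2}Q_j/\sigma$. By (2), $p^*\Sigma q=\sum_j\mu_j\overline{p(z_j)}q(z_j)$, so these vectors are orthonormal. Since $Q_j$ is monic, $v^\top e_j=\sqrt{\omega_j}$. Also $e_{\bar j}=\bar e_j$, so a matrix is real exactly when $M_{\bar i\bar j}=\overline{M_{ij}}$.

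Let $\Delta$ be Hermitian Toeplitz. Extend it by a zero at lag $N$, and write $\Delta(p,q)=p^*\Delta q$. We have $\Delta(zQ_i,zQ_j)=\Delta(Q_i,Q_j)$ and $zQ_j=P+z_jQ_j$. Therefore

$$
(1-\bar z_iz_j)\Delta(Q_i,Q_j)=\bar c_i+c_j,\qquad c_j=\tfrac12\Delta(P,P)+z_j\Delta(P,Q_j).
$$

Taking $i=j$ shows that $c_j=-\mathrm i\sigma^2u_j$ with $u_j$ real. This proves (4).

Hermitian Toeplitz matrices form a real space of dimension $2N-1$. So do the Hermitian matrices satisfying (4) for some real $u$. Each of the latter therefore comes from a Hermitian Toeplitz matrix. If $u_{\bar j}=-u_j$ and the diagonal vanishes, the reality condition holds, which proves the converse. ∎

## B Leverage Bounds (Proof of Lemma 1)

### B.1 Nodes and weights

Take $P(z)=za(z)+z^da(1/z)$. The Szegő quadrature theorem [17] states that this polynomial has $N$ simple zeros on the unit circle and that they support a representation (2).

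The Erdős–Turán theorem [18] states that, for a monic polynomial of degree $N$ with $|P(0)|=1$, the number of zeros with argument in an arc $I$ differs from $N|I|/2\pi$ by at most $16\sqrt{N\log\|P\|_1}$. By Lemma 2,

$$
\Big|\#\{j:z_j\in I\}-\frac{N|I|}{2\pi}\Big|\le CN^{3/4}. \tag{5}
$$

Hadamard's inequality for the Vandermonde matrix gives $\prod_j|P'(z_j)|\le N^N$. The arithmetic–geometric mean inequality gives $\prod_j\mu_j\le(r_0/N)^N$. By (3), $\prod_j(N\omega_j)\ge S^{-N}$.

Fix $0<\eta\le1/10$. Call $j$ *light* if $\omega_j<N^{-2+5\eta}$, and *heavy* otherwise. Let $b$ be the number of light nodes, and put $\beta=(1-5\eta)b\log N/N$. Then

$$
\prod_{j\text{ heavy}}N\omega_j\ge(e^\beta/S)^N. \tag{6}
$$

The left side is at most $(N/(N-b))^{N-b}\le e^b$. Hence $\beta\le1+\log S$ and $b=O(N/\log N)$.

Call $j$ *near* $i$ if $|z_i-z_j|\le N^{-\eta}$, and *far* otherwise. By (5), each node has at most $CN^{1-\eta}$ near nodes.

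For a complex-valued linear functional $\varphi$ of $M\in\mathcal V_\Sigma$, define the norm $[\![\varphi]\!]$ by $[\![\varphi]\!]^2=\sum_k|\varphi(B_k)|^2$. If $\varphi$ is real-valued, this is its operator norm. Bessel's inequality gives

$$
[\![g^*Mh]\!]\le\|g\|\|h\|\qquad(g,h\in\mathbb C^N). \tag{7}
$$

All coordinates in this appendix refer to the basis $(e_j)$.

### B.2 Heavy nodes

Partition the circle into $\lceil N^{1-\eta}\rceil$ equal arcs. For a heavy node $i$, let $i^*$ be a fixed node of largest weight in its arc, and put $\nu_i=\sqrt{\omega_i/\omega_{i^*}}\le1$. For $j$ far from $i$, equation (4) gives

$$
M_{ij}-\nu_iM_{i^*j}
=\frac{(1-\bar z_iz_{i^*})\sqrt{\omega_j/\omega_{i^*}}\,M_{ii^*}+\nu_i(\bar z_i-\bar z_{i^*})z_jM_{i^*j}}{1-\bar z_iz_j}.
$$

Let $h$ be a unit vector. Multiply by $h_j$ and sum over the far nodes. By (7), the resulting functional has norm at most

$$
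2\pi N^{2\eta-1}\big(\omega_{i^*}^{-1/2}+1\big)\le CN^{-\eta/2}.
$$

The corresponding sum over near nodes has norm at most $2(\sum_{j\text{ near }i}|h_j|^2)^{1/2}$. Consequently,

$$
\sum_{i\text{ heavy}}[\![(Mh)_i-\nu_i(Mh)_{i^*}]\!]^2\le CN^{1-\eta}.
$$

Let $H_0$ be spanned by the vectors $\sum_i\nu_ie_i$, one for each arc, where the sum runs over the heavy nodes of that arc. The last display bounds the sum over $k$ of the squared distances from the heavy part of $B_kh$ to $H_0$. By (7), the projections onto $H_0$ contribute at most $\dim H_0\le\lceil N^{1-\eta}\rceil$. Thus

$$
h^*\Gamma_\Sigma h\le\sum_{i\text{ light}}[\![(Mh)_i]\!]^2+CN^{1-\eta}\le b+CN^{1-\eta}. \tag{8}
$$

This proves the first bound of Lemma 1.

### B.3 Light nodes

Now take $h=v$. Real nodes contribute at most $2$ to (8). Fix a nonreal light node $i$, and let $F_i$ be the set of nodes far from $i$, with $\bar i$ removed.

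Choose a node $o$ with $\omega_o\ge1/N$, and normalize $u_o=0$. Then $\xi_i=\sqrt{\omega_i}u_i$ is a real linear functional of $M$. For $j\in F_i$, equation (4) reads

$$
M_{ij}=\mathrm i\,\xi_ig_j+\rho_j,\qquad
g_j=\frac{\sqrt{\omega_j}}{1-\bar z_iz_j},\qquad
\rho_j=\sqrt{\frac{\omega_i}{\omega_o}}\,\frac{1-\bar z_oz_j}{1-\bar z_iz_j}\,M_{oj}.
$$

The coefficient of $M_{oj}$ has modulus at most $2N^{-1/2+7\eta/2}\le2N^{-\eta}$.

The entries $(i,j),(j,i),(\bar i,\bar j),(\bar j,\bar i)$ have the same modulus, and these positions are all distinct as $j$ ranges over $F_i$. Hence $\sum_{j\in F_i}|M_{ij}|^2\le\frac14\|M\|_F^2$. Since $\xi_i$ is real-valued, it follows that

$$
[\![\xi_i]\!]\,\|g\|\le\tfrac12+2N^{-\eta}.
$$

Define $\ell_i=|\sum_{j\in F_i}g_j\sqrt{\omega_j}|^2/\|g\|^2\in[0,1]$. Using (7) for the remaining terms, we obtain

$$
[\![(Mv)_i]\!]\le\tfrac12\sqrt{\ell_i}+4N^{-\eta}+\Big(\sum_{j\notin F_i}\omega_j\Big)^{1/2}.
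$$

Since $\sum_i\sum_{j\notin F_i}\omega_j\le CN^{1-\eta}$, Minkowski's inequality and (8) give

$$
v^\top\Gamma_\Sigma v\le\frac14\sum_{i\text{ light, nonreal}}\ell_i+CN^{1-\eta/2}. \tag{9}
$$

### B.4 An entropy bound

We show that $\ell_i\le1-e^\beta/S+o(1)$, uniformly in $i$ and $\Sigma$. The argument is a discrete version of the proof of Szegő's lower bound on prediction error.

The squared distance from $v$ to the line spanned by $g$ is $1-\ell_i$. So for some $\alpha\in\mathbb C$, with $F(z)=1-\alpha/(1-\bar z_iz)$,

$$
1-\ell_i=\sum_{j\in F_i}\omega_j|F(z_j)|^2+\sum_{j\notin F_i}\omega_j. \tag{10}
$$

Jensen's formula gives $\int\log|F|=\log\max(1,|1-\alpha|)\ge0$.

Clip $|F|^2$ to the interval $[1/\log N,\log N]$, and let $\phi$ be the logarithm of the result. Then $\int\phi\ge-o(1)$ uniformly in $\alpha$. Indeed, if $|\alpha|\ge4$ then $|F|\ge1$ everywhere. Otherwise $|F(z)|\le6/|z-z_i|$, so clipping from above lowers the integral by $o(1)$.

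The function $|F|^2$ is constant or takes each value at most twice on the circle. Hence $\phi$ has total variation $O(\log\log N)$. Koksma's inequality [19] bounds the difference between a sample average and an integral by the total variation times the discrepancy. With (5), it gives $\sum_j\phi(z_j)\ge-o(N)$.

Set $\phi_j=\phi(z_j)$ for $j\in F_i$, and $\phi_j=0$ otherwise. Only $O(N/\log N)$ nodes are light or lie outside $F_i$, and $|\phi|\le\log\log N$. Thus $\sum_{j\text{ heavy}}\phi_j\ge-o(N)$. By (10), the arithmetic–geometric mean inequality and (6),

$$
1-\ell_i+\frac1{\log N}\ \ge\sum_{j\text{ heavy}}\omega_je^{\phi_j}
\ \ge\ \frac{N-b}N\Big(\frac{e^\beta}S\Big)^{N/(N-b)}e^{-o(1)}
=\frac{e^\beta}S-o(1).
$$

Substituting in (9) yields

$$
v^\top\Gamma_\Sigma v\le\frac{\beta(1-e^\beta/S)+o(1)}{4(1-5\eta)}\,\frac N{\log N}.
$$

The numerator is at most $\Psi(S)+o(1)$. Since $\eta$ can be arbitrarily small, Lemma 1 follows. ∎

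## C Covariance Estimation

Throughout this appendix, $\Sigma\in\mathcal C_S$ and we observe $n\ge c_1N$ independent windows, where $c_1>0$ is fixed. Statements hold for all large $N$, uniformly in $\Sigma$.

### C.1 A constant-factor estimate

For positive definite $\Sigma'$, let $e^{s_1},\dots,e^{s_N}$ be the eigenvalues of $\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$. The quantity $\operatorname{dist}(\Sigma,\Sigma')=\|s\|$ is the affine-invariant metric on positive definite matrices. Fix a maximal $1$-separated subset $\mathcal G$ of $\mathcal C_S$ for this metric.

**Lemma 4.** *There is a constant $K$ such that, with probability at least $1-e^{-c'N}$, the likelihood has a maximizer on $\mathcal G$, and every maximizer satisfies $K^{-1}\Sigma\preceq\hat\Sigma\preceq K\Sigma$.*

*Proof.* For the Gaussian densities $p,p'$ with covariances $\Sigma,\Sigma'$, put

$$
D(\Sigma')=-\log\int_{\mathbb R^N}\sqrt{pp'}=\frac12\sum_i\log\cosh(s_i/2).
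$$

Let $\kappa=\sup_{\Sigma'\in\mathcal C_S}\|\Gamma_{\Sigma'}\|$, which is $o(N)$ by Lemma 1. We first prove that, for $L\ge1$,

$$
\#\{\Sigma'\in\mathcal G:D(\Sigma')\le L\}\le(CL)^Ne^{12\kappa L}. \tag{11}
$$

**Disjoint ellipsoids.** Represent $\Sigma'$ by $X=\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}\in\mathcal V_\Sigma$. Normalize volume on $\mathcal V_\Sigma$ so that the Frobenius unit ball has volume one. Around each point counted in (11), take the ellipsoid

$$
\{X'\in\mathcal V_\Sigma:\|X^{-1/2}(X'-X)X^{-1/2}\|_F<1/4\}.
$$

Its points lie within distance $1/3$ of $X$, so these ellipsoids are disjoint. Its volume is $4^{-N}/J(X)$, where

$$
J(X)^2=\det\big[\operatorname{tr}(X^{-1}B_kX^{-1}B_l)\big]_{k,l}.
$$

We have $\log\cosh(s/2)\ge c'\min(s^2,|s|)$ and $2\log\cosh(s/2)\ge(|s|-2)_+$. Hence the log-eigenvalues of every matrix in the union $\Omega$ of the ellipsoids satisfy

$$
\|s\|\le CL,\qquad\sum_i(|s_i|-3)_+\le4L.
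$$

In particular,

$$
\sum_i\pi_i|s_i|\le3N+4\kappa L\qquad\text{whenever }0\le\pi_i\le\kappa,\ \ \sum_i\pi_i=N. \tag{12}
$$

**Volume of one ellipsoid.** For a center $X$, the segment $X_y=I+y(X-I)$, $0\le y\le1$, represents matrices of $\mathcal C_S$ by convexity. Differentiating the Gram determinant gives

$$
\frac{\mathrm d}{\mathrm dy}\log J(X_y)=\operatorname{tr}\big(\Gamma_y(I-X)X_y^{-1}\big),
$$

where $\Gamma_y$ is the sum of squares of an orthonormal basis of $X_y^{-1/2}\mathcal V_\Sigma X_y^{-1/2}$. This matrix is orthogonally conjugate to $\Gamma_{\Sigma^{1/2}X_y\Sigma^{1/2}}$. Its diagonal in an eigenbasis of $X$ is therefore a weight vector as in (12).

The function $(1-\lambda)/(1+y(\lambda-1))$ decreases in $\lambda>0$ for every $y$. So one weight vector $\pi$, which fills the smallest eigenvalues of $X$ first, bounds the derivative for all $y$. Integrating from $J(I)=1$ gives

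$$
\log J(X)\le-\sum_i\pi_is_i\le3N+4\kappa L.
$$

**Volume of the union.** Let $\Phi(X)$ be the orthogonal projection of $\log X$ onto $\mathcal V_\Sigma$. This is the gradient of the strictly convex function $\operatorname{tr}(X\log X-X)$ on the positive definite part of $\mathcal V_\Sigma$, so it is injective. It maps $\Omega$ into a ball of radius $CL$.

In an eigenbasis of $X$, the derivative of the matrix logarithm multiplies entry $(i,j)$ by

$$
\frac{s_i-s_j}{e^{s_i}-e^{s_j}}\ge e^{-|s_i|-|s_j|},
$$

where the ratio is defined by continuity when $s_i=s_j$. The derivative of $\Phi$ is the compression of this positive operator to $\mathcal V_\Sigma$. Choose $(B_k)$ to diagonalize that compression. Jensen's inequality and (12) give

$$
\log\det\Phi'(X)\ge-\sum_{k,i,j}(B_k)_{ij}^2(|s_i|+|s_j|)
=-2\sum_i(\Gamma_\Sigma)_{ii}|s_i|\ge-6N-8\kappa L.
$$

Thus $\Omega$ has volume at most $(CL)^Ne^{6N+8\kappa L}$. Dividing by the smallest ellipsoid volume proves (11).

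**Likelihood comparison.** Choose $\Sigma^*\in\mathcal G$ within distance $1$ of $\Sigma$, with density $p^*$ and log-eigenvalues $s_i$. Then

$$
\mathbb E(p/p^*)^{1/2}=\prod_ie^{s_i/4}\Big(\frac{3-e^{-s_i}}2\Big)^{-1/2}\le e^{C_0\|s\|^2}\le e^{C_0}.
$$

By Markov's inequality, the likelihood ratio of $\Sigma^*$ to $\Sigma$ exceeds $e^{-2(C_0+1)n}$ with probability at least $1-e^{-n}$.

The likelihood ratio of any $\Sigma'$ reaches that value with probability at most $e^{(C_0+1)n-nD(\Sigma')}$. By (11), the probability that this happens for some net point with $D>L_0$ is at most

$$
\sum_{L\ge L_0}\big(C(L+1)\big)^Ne^{12\kappa(L+1)+(C_0+1)n-nL}\le e^{-N}
$$

for a large fixed integer $L_0$. Outside these events, the maximum is attained within the finite set $\{D\le L_0\}$. On that set $|s_i|\le4L_0+2$. ∎

### C.2 Weighted least squares

**Lemma 5.** *Let $W$ be deterministic with $K^{-1}\Sigma\preceq W\preceq K\Sigma$, where $K$ is fixed. Put $E=\Sigma^{-1/2}(\operatorname{Fit}(W,\hat C)-\Sigma)\Sigma^{-1/2}$. Then, for every fixed $\epsilon>0$,*

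$$
\mathbb E[E]=0,\quad\mathbb E[E^2]\preceq\frac{2K^4}n\Gamma_\Sigma,\quad
\mathbb E\|E\|^4=o(1),\quad\mathbb P(\|E\|>\epsilon)\le e^{-c'N}.
$$

*Proof.* In whitened coordinates, the fit is a linear projection $\mathcal L$ onto $\mathcal V_\Sigma$. It is orthogonal for a norm that lies between $K^{-1}$ and $K$ times the Frobenius norm, so $\|\mathcal L\|_{F\to F}\le K^2$. Thus $E=n^{-1}\sum_iY_i$, where $Y_i=\mathcal L(g_ig_i^\top-I)$ and the $g_i$ are independent standard Gaussian vectors.

The covariance operator of $g_ig_i^\top$ on symmetric matrices is twice the identity. That of $Y_i$ on $\mathcal V_\Sigma$ is therefore at most $2K^4$ times the identity. This gives the first two claims.

Each coordinate of $Y_1$ is a centered Gaussian quadratic form of bounded variance, so $\mathbb E\|Y_1\|_F^4\le CN^2$. Expanding the fourth power and using $\operatorname{tr}(YY'YY')\le\operatorname{tr}(Y^2Y'^2)$, we get

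$$
\mathbb E\operatorname{tr}E^4\le\frac{3\operatorname{tr}\big((\mathbb EY_1^2)^2\big)}{n^2}+\frac{CN^2}{n^3}
\le\frac{CN\|\Gamma_\Sigma\|}{n^2}+\frac{CN^2}{n^3}.
$$

This is $o(1)$ by Lemma 1.

Let $G$ have rows $g_i^\top$. The set $\{\|G\|\le2(\sqrt n+\sqrt N)\}$ has probability at least $1-e^{-n/2}$, and $G\mapsto\|E\|$ is $C/\sqrt N$-Lipschitz on it. Extend this function to all matrices with the same Lipschitz constant. The extension has median $o(1)$, so Gaussian concentration proves the last claim. ∎

## D A Least Favorable Channel

**Lemma 6.** *Fix $\beta>0$ and $0<\ell<1$. There is a sequence of positive definite real Toeplitz matrices $\Sigma$ with*

$$
r_0=1,\qquad\|\Sigma\|\le2+o(1),\qquad\sigma^{-2}\to\frac{e^\beta}{1-\ell},
$$

*and subspaces $\mathcal V_0\subset\mathcal V_\Sigma$ of dimension $k\sim\beta N/(2\log N)$ such that, uniformly over $M\in\mathcal V_0$,*

$$
\|M\|_F^2\le\Big(\frac2\ell+o(1)\Big)\|\Pi Mv\|^2. \tag{13}
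$$

The channel will be a sum of random sinusoids of equal power. We place their frequencies so as to obtain prescribed weights $\omega_j$.

### D.1 The weight profile

Let $\varrho=1-2\ell$ and, for $z=e^{\mathrm i\theta}$ with $|\theta|\le\pi$, set

$$
f_0(\theta)=(1-\ell)\frac{|1-z|^2}{|1-\varrho z|^2}.
$$

The Poisson kernel and Jensen's formula give

$$
\int f_0=1,\qquad\int\log f_0=\log(1-\ell),\qquad\int\frac{f_0}{|1-z|^2}=\frac1{4\ell}. \tag{14}
$$

Put $\theta_0=\pi\beta/\log N$. Let $f=1/(N\log N)$ on the band $|\theta|\le\theta_0$, and let $f=f_0$ for $|\theta|\ge\theta_0+\log^{-2}N$. Interpolate $\log f$ linearly in between. Then $\log f$ is even and $O(\log^3N)$-Lipschitz, and

$$
\int f\to1,\qquad\int\log f\to\log(1-\ell)-\beta.
$$

By Jackson's theorem, a Lipschitz periodic function is uniformly approximated by trigonometric polynomials of degree $D$ within a constant times its Lipschitz constant divided by $D$. So there is a real polynomial $h$ of degree $O(\log^4N)$ with $2\operatorname{Re}h=-\log f+o(1)$ uniformly on the circle. Both $h$ and $h'$ are bounded by a power of $\log N$ on the closed unit disc.

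Set $p=\sum_{0\le j\le\sqrt N}h^j/j!$. This real polynomial has degree less than $N$. Uniformly on the closed disc, $p=(1+o(1))e^h$ and $p'/p=O(\log^CN)$. In particular, $p$ has no zeros there, and

$$
|p(e^{\mathrm i\theta})|^{-2}=(1+o(1))f(\theta),\qquad p(0)^2\to\frac{e^\beta}{1-\ell}.
$$

### D.2 The covariance

Define the real monic polynomial $P(z)=(p(z)+z^Np(1/z))/p(0)$. On the circle,

$$
P(e^{\mathrm i\theta})=\frac{2e^{\mathrm iN\theta/2}|p(e^{\mathrm i\theta})|}{p(0)}\cos\Theta(\theta),
\qquad\Theta(\theta)=\frac{N\theta}2-\arg p(e^{\mathrm i\theta}).
$$

The phase $\Theta$ has derivative $(1+o(1))N/2$ and total increase $\pi N$. Hence $P$ has $N$ simple zeros $z_j=e^{\mathrm i\theta_j}$, with gaps $(1+o(1))2\pi/N$. Moreover, $|P'(z_j)|=(1+o(1))N|p(z_j)|/p(0)$.

Define $\Sigma$ by (2) with $\mu_j=1/N$. The large sieve [20] states that $\sum_j|q(z_j)|^2\le(N+2\pi/g)\|q\|^2$ when $\deg q<N$ and all angular gaps are at least $g$. It gives $\|\Sigma\|\le2+o(1)$.

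By (3), $\omega_j=(1+o(1))\sigma^2p(0)^2f(\theta_j)/N$. These weights sum to one, and $\log f$ varies by $o(1)$ between adjacent nodes. Therefore $\sigma^2p(0)^2\to1$. This gives the stated limit of $\sigma^{-2}$ and, uniformly in $j$,

$$
\omega_j=(1+o(1))f(\theta_j)/N. \tag{15}
$$

### D.3 The perturbations

Let $\mathcal I=\{i:|\theta_i|\le\theta_0-\log^{-3/2}N\}$. Let $\mathcal V_0$ consist of the zero-diagonal matrices (4) with $u$ supported on $\mathcal I$ and $u_{\bar i}=-u_i$. By Lemma 3, this is a subspace of $\mathcal V_\Sigma$ of dimension $\lfloor|\mathcal I|/2\rfloor\sim\beta N/(2\log N)$. Write $\xi=\sum_i\sqrt{\omega_i}\,u_ie_i$.

For $i\in\mathcal I$, we bound $\sum_{j\ne i}\omega_j/|z_i-z_j|^2$ using (15) and the spacing of the nodes.

- Nodes with $|\theta_j|\le\theta_0$ have weight $O(1/(N^2\log N))$. Since $\sum_{j\ne i}|z_i-z_j|^{-2}=O(N^2)$, they contribute $O(1/\log N)$.
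- For $\theta_0<|\theta_j|\le\sqrt{\theta_0}$, we have $f(\theta_j)\le C\theta_j^2\le2C((\theta_j-\theta_i)^2+\theta_0^2)$. These nodes contribute $O(\sqrt{\theta_0}+\theta_0^2\log^{3/2}N)=o(1)$.
- For the other nodes, $|z_i-z_j|=(1+o(1))|1-z_j|$. By (14), they contribute $1/(4\ell)+o(1)$.

Using $(u_i-u_j)^2\le2u_i^2+2u_j^2$ for pairs inside $\mathcal I$, we conclude that

$$
\|M\|_F^2=\sum_{i\ne j}\frac{\omega_i\omega_j(u_i-u_j)^2}{|z_i-z_j|^2}\le\Big(\frac1{2\ell}+o(1)\Big)\|\xi\|^2.
$$

On the other hand, $\xi^*v=\sum_i\omega_iu_i=0$ by symmetry. Also $\operatorname{Re}\,(1-z)^{-1}=1/2$ on the circle. Hence

$$
\operatorname{Im}(\xi^*Mv)=\frac12\sum_{i,j}\omega_i\omega_ju_i(u_i-u_j)=\frac12\|\xi\|^2.
$$

Thus $\|\Pi Mv\|\ge\|\xi\|/2$, which proves (13) and Lemma 6. ∎

## E Minimax Risk (Proof of Theorem 1)

### E.1 Upper bound

Consider one channel and the procedure of Section 5. Let $\mathcal A$ be the event that $\hat\Sigma^{(2)}$ is defined and lies between $(1-\epsilon)\Sigma$ and $(1+\epsilon)\Sigma$. By Lemma 4, and Lemma 5 applied conditionally on the first block, $\mathbb P(\mathcal A)\ge1-e^{-c'N}$.

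On $\mathcal A$, apply Lemma 5 to the third block with $K=(1-\epsilon)^{-1}$. Let $E$ be the resulting whitened error, and set $\mathsf e=-\Pi Ev$. Set $\mathsf e=0$ off $\mathcal A$. Then $\mathbb E\mathsf e=0$ and $\mathbb E\|\mathsf e\|^4=O(1)$. By Lemma 1,

$$
\mathbb E\|\mathsf e\|^2\le(1+C\epsilon)\frac{2v^\top\Gamma_\Sigma v}m\le\frac{(1+C\epsilon)R+o(1)}{\log d}, \tag{16}
$$

where $C$ does not depend on $\epsilon$.

Write $\delta_\Sigma(\hat w)=\mathsf e+\mathsf r$. On $\mathcal A\cap\{\|E\|\le\epsilon\}$, Lemma 2 gives $\hat\Sigma^{(3)}\in\mathcal C_{3S}$ and $\|\mathsf r\|\le2\epsilon\|\mathsf e\|$. The complementary event has probability at most $e^{-c'N}$. In all cases, step 3 and Lemma 2 ensure that

$$
\mathcal E_\Sigma(\hat w)\le S\|\hat a\|_1^2\le Se^{2\sqrt{d\log(3S)}}.
$$

With Cauchy–Schwarz for the contribution of $\mathsf e$ on that event, we obtain

$$
\mathbb E\|\mathsf r\|^2\le4\epsilon^2\,\mathbb E\|\mathsf e\|^2+e^{-c'N}. \tag{17}
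$$

As $\epsilon$ is arbitrary, this proves the upper bound when $T=1$ or $\tau=\infty$.

Otherwise, (1) implies that the norms $\|\Sigma_t^{1/2}\cdot\|/\sigma_t$ agree up to a factor $1+o(1)$. We may therefore measure all errors in one of them. The error of $\tilde w_t$ is

$$
-s(w_t-\bar w)+(1-s)(\hat w_t-w_t)+\frac sT\sum_{t'}(\hat w_{t'}-w_{t'}).
$$

The leading parts of the errors $\hat w_t-w_t$ are independent and centered. By (1), (16) and (17), the average excess risk is at most

$$
\frac{s^2\tau+R/T+(1-s)^2R'+O(\epsilon)+o(1)}{\log d}.
$$

Taking $s=R'/(R'+\tau)$ and letting $\epsilon\downarrow0$ gives the claimed constant.

### E.2 Lower bound

Fix $\beta>0$ and $\ell\in(0,1)$ with $e^\beta/(1-\ell)<S$, and take $\Sigma,\mathcal V_0,k$ from Lemma 6. Put $R_0=\beta\ell/(2c)$ and $R_0'=(1-1/T)R_0$, so that $k\ell/m\sim R_0/\log d$.

By (13), the map $M\mapsto\Pi Mv$ is injective on $\mathcal V_0$. Identify its image isometrically with $\mathbb R^k$, and denote its inverse by $\chi\mapsto M(\chi)$.

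**The prior.** Let $U$ be a $T\times T$ orthogonal matrix whose first column has all entries $T^{-1/2}$. Set

$$
\chi_t=\sqrt{\ell/m}\sum_{j=1}^TU_{tj}\zeta_j,\qquad
\Sigma_t=\Sigma^{1/2}(I+M(\chi_t))\Sigma^{1/2},
$$

where all coordinates of $\zeta_1,\dots,\zeta_T\in\mathbb R^k$ are independent.

Fix $\epsilon>0$. Give the coordinates of $\zeta_1$ a smooth compactly supported density with Fisher information at most $\epsilon$. If $\tau>0$, fix $\varsigma>0$ with $R_0'\varsigma<\tau$. Give the other coordinates a smooth compactly supported density with second moment $\varsigma$ and Fisher information at most $(1+\epsilon)/\varsigma$. Such densities are obtained by multiplying a Gaussian density by the square of a wide smooth cutoff, then normalizing and rescaling. If $\tau=0$, set $\varsigma=0$ and $\zeta_2=\dots=\zeta_T=0$.

**Membership in the class.** On the support of the prior, $\|\chi_t\|$ and $\|M(\chi_t)\|_F$ are $O(\log^{-1/2}d)$. For large $d$, every $\Sigma_t$ therefore lies in $\mathcal C_S$ and has norm at most $3$, and the alignment condition in (1) holds. By Lemma 2,

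$$
\|\delta_\Sigma(w_t)+\chi_t\|=O(1/\log d). \tag{18}
$$

The risk norms of $\Sigma$ and $\Sigma_t$ agree up to a factor $1+o(1)$. Hence, by the law of large numbers,

$$
\frac1T\sum_t\mathcal E_{\Sigma_t}(\bar w)
=\frac\ell{Tm}\sum_{j\ge2}\|\zeta_j\|^2+o\Big(\frac1{\log d}\Big)
=\frac{R_0'\varsigma+o_{\mathbb P}(1)}{\log d}.
$$

When $\tau=0$, the channels coincide and the left side is exactly zero. In every case, the prior gives $\mathcal P_d(S,\tau)$ probability $1-o(1)$.

**The information bound.** The van Trees inequality [16] states that, for a smooth scalar model and a smooth compactly supported prior, the Bayes squared error is at least the reciprocal of the prior Fisher information plus the mean Fisher information of the data.

Consider one coordinate of $\zeta_j$, and let $\dot M_t$ be the derivative of $M_t=M(\chi_t)$ in that coordinate. By (13), the Fisher information of the data is

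$$
\frac m2\sum_t\big\|(I+M_t)^{-1/2}\dot M_t(I+M_t)^{-1/2}\big\|_F^2\le(1+o(1))\sum_tU_{tj}^2=1+o(1).
$$

Apply the inequality to each nondegenerate coordinate, conditionally on the others. Since $U$ is orthogonal, any estimators $\hat\chi_t$ satisfy

$$
\frac1T\sum_t\mathbb E\|\hat\chi_t-\chi_t\|^2
\ge\frac1{\log d}\Big(\frac{R_0}{T(1+\epsilon)}+\frac{R_0'\varsigma}{\varsigma+1+\epsilon}-o(1)\Big). \tag{19}
$$

**Return to forecasting.** Given forecasters $\hat w_t$, let $\hat\chi_t$ be the projection of $-\delta_\Sigma(\hat w_t)$ onto a ball of $\mathbb R^k$ of radius $C/\sqrt{\log d}$ that contains the support of $\chi_t$. By (18),

$$
\|\hat\chi_t-\chi_t\|\le(1+o(1))\sqrt{\mathcal E_{\Sigma_t}(\hat w_t)}+O(1/\log d).
$$

The squared error of $\hat\chi_t$ is always $O(1/\log d)$. Parameters outside $\mathcal P_d(S,\tau)$ therefore contribute $o(1/\log d)$ to (19). It follows that the right side of (19) is also a lower bound on $\mathcal M_d(S,\tau)$.

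Finally, let $\epsilon\downarrow0$. If $T>1$ and $\tau>0$, let $\varsigma\uparrow\tau/R_0'$. Then let $\beta\ell\uparrow\Psi(S)$. This proves Theorem 1. ∎

## F Comparison with Ridge Regression

*Proof of Proposition 1.* Give every channel the autocovariances $r_0=1$, $r_d=\rho=\sqrt{1-1/S}$, and $r_k=0$ for $0<k<d$. This tuple belongs to $\mathcal P_d(S,0)$. It has $x\sim\mathcal N(0,I_d)$, $\|w\|=\rho$ and $\sigma^2=1/S$.

By rotation equivariance, the ridge risk is unchanged if the common coefficient vector $w$ is drawn uniformly from the sphere of radius $\rho$. The mutual information between $w$ and the data is then at most $\frac{Tm}2\log S$, by the Gaussian channel bound.

For $0<\alpha<1$, a ball of radius $\alpha\rho$ has prior probability at most $\alpha^{d-1}$. Fano's inequality gives

$$
\mathbb P(\|\hat w_t-w\|\le\alpha\rho)\le\frac{\frac{Tm}2\log S+\log2}{(d-1)\log(1/\alpha)}.
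$$

For $\alpha=S^{-Tc}$, the right side tends to $1/2$. The relative excess risk is therefore at least $(\frac12-o(1))\alpha^2\rho^2/\sigma^2$, and $\rho^2/\sigma^2=S-1$. ∎

## G Limitations

Our results cover Gaussian data, one-step linear forecasts, equal sample sizes, and windows that are independent within and across channels. They do not cover overlapping windows or the neural models in the experiments of [1]. The first step of our estimator is a search over a net, for which we give no efficient algorithm. The error terms decay slowly, so the leading constant may be inaccurate at benchmark window lengths.

We bound the signal-to-noise ratio but not the Euclidean norm of the predictor, and this matters for the rate. For the nodes of Appendix B, equation (3) gives

$$
\sum_j\omega_j^{-1}=\sigma^{-2}(P')^\top\Sigma P'\le4N^2\|\Sigma\|\|a\|^2/\sigma^2,
$$

so $b\le4N^{5\eta}\|\Sigma\|\|a\|^2/\sigma^2$. Suppose that $\Sigma\in\mathcal C_S$ and $\|\Sigma\|\|a\|^2/\sigma^2\le d^{1-6\eta}$ for a fixed $\eta\in(0,1/10]$. Then (8), the first inequality in (16), and (17) show that steps 1–3 achieve risk $O(d^{-\eta})$.

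The least favorable channels thus have large coefficient vectors. For channels with bounded covariance norm, bounded predictor norm and noise bounded below, our estimator's excess risk decays polynomially. We do not determine the optimal rate on that smaller class.
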